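# Unique factorization and limit laws for isotropic scatterers in series: Application to hidden defects and to thick disordered wires

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$-channel lines made of finitely many independent isotropic elements in series: disordered wires, chaotic cavities, and defects with fixed transmission eigenvalues. Frahm and Pichard asked whether transmission statistics can tell homogeneous disorder from a local defect. In the unitary class we prove much more. For given $N$, the distribution of the power transmitted from one single-mode antenna determines the total wire length in mean free paths, the number of cavities, and every transmission eigenvalue of every defect. Only the order of the elements is lost. The defects are arbitrary, provided that none is perfectly transparent or perfectly opaque. In the orthogonal and symplectic classes we prove a weaker theorem, which uses the joint law of the transmission eigenvalues, excludes cavities, and requires each defect to have $N$ distinct eigenvalues in $(0,1)$. We then let $N\to\infty$ in the unitary class. For independent scatterers, each of which has a small resistance with high probability, we find all limit laws and a necessary and sufficient condition for convergence. The limits obey a Lévy–Khintchine formula in which the homogeneous wire is the drift and the defects are the jumps. A line of fixed defects converges to a homogeneous wire of resistance $s\in(0,\infty)$ if and only if its largest resistance tends to zero and its total resistance tends to $s$.

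**Contents.** I. Introduction. II. Harmonic analysis of the series composition. III. Application to a line with hidden defects. IV. Limit laws for thick lines. V. Constrictions versus disordered wires. VI. Summary. Appendix.

## I. INTRODUCTION

Random matrix theory describes a coherent conductor by the joint law of its transmission eigenvalues [1]. For a chaotic cavity this law comes from a circular ensemble. For a disordered wire it solves the Dorokhov–Mello–Pereyra–Kumar (DMPK) equation [2]. In the unitary class ($\beta=2$), Beenakker and Rejaei solved this equation [3], and Frahm and Pichard obtained all the correlation functions [4]. The agreement with the nonlinear $\sigma$-model found in Ref. [4] was later extended to the three symmetry classes [5]. There are now rigorous derivations of the DMPK equation from microscopic models [6,7], and a rigorous asymptotic analysis of its unitary solution [8].

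These works go from the conductor to its statistics. Section V of Ref. [4] raises the inverse question. An engineer receives an abnormally weak signal through a waveguide. Is the whole guide degraded, or is there one accidental constriction? Frahm and Pichard compared two particular ensembles and found qualitative differences. The direct problem has been treated for other combinations of wires, contacts and cavities [9–11], and the strength of one reflector in a single-channel medium has been recovered from measured averages [12]. We know of no uniqueness theorem for an unknown number of unknown multichannel defects.

Our main result is such a theorem, within the isotropic model of Ref. [4] and for $\beta=2$. The law of one scalar signal determines the complete list of elements of a finite line. No genericity is assumed. Defects may have closed channels, perfectly open channels and degenerate eigenvalues, and different defects may share eigenvalues.

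A Legendre transform of the signal turns out to be a product with one factor for each element. The difficulty is to separate the factors, since only one function of one variable is observed. We show that the factor of a defect has degree at most one in certain Legendre functions, and that these functions are algebraically independent. The problem then becomes one of factorization in a polynomial ring. The closest statement that we know is Rajan's unique factorization of tensor products [13], reproved by Venkatesh and Viswanath [14]. There all the variables of the characters are available, whereas a single-mode antenna leaves only one.

The opposite question is when defects become invisible, so that a long line cannot be distinguished from a wire. At fixed $N$ there are the central limit theorem for weak scatterers [15] and Gangolli's Lévy–Khintchine formula on symmetric spaces [16]. In growing dimension, Ahn proved a central limit theorem for the extreme singular values of products in $\mathrm{GL}(N,\mathbb C)$ [17]. Wang and Wolfs constructed a class of densities on $\mathrm U(N,N)$ which is closed under products [8]. For $\beta=2$ and $N\to\infty$ we find all limits of products of individually negligible factors, with no assumption of weak scattering or of a density. The wire is one member of an infinite-dimensional family of limits.

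Several ingredients are borrowed. The function $Z$ below is the weight of a contact in the supersymmetric $\sigma$-model [10,18], although no supersymmetry is used here. Our state space is a part of the Thoma cone [19]. Lagrange interpolation in the spectral variable comes from Ref. [4]. The Legendre analysis of single-channel chains is classical (see Ref. [20]).

Section II constructs characters of the series composition which do not depend on $N$. Section III proves the unique factorization (Theorem 1) and its restricted version for $\beta=1,4$ (Theorem 2). Section IV classifies the thick limits (Theorem 3) and characterizes convergence to a wire (Theorem 4). Section V returns to the two systems compared in Ref. [4], and Section VI lists what remains open. The algebraic independence is proved in the Appendix. Except in Section III D, we take $\beta=2$.

## II. HARMONIC ANALYSIS OF THE SERIES COMPOSITION

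### A. Parametrization, definitions and classical formulas

An *isotropic* $N$-channel scatterer has the scattering matrix

$$
S=\begin{pmatrix}r&t'\\ t&r'\end{pmatrix}
=\begin{pmatrix}V_1&0\\0&V_2\end{pmatrix}
\begin{pmatrix}\sqrt{1-T}&i\sqrt T\\ i\sqrt T&\sqrt{1-T}\end{pmatrix}
\begin{pmatrix}V_3&0\\0&V_4\end{pmatrix}. \tag{2.1}
$$

The $V_j$ are Haar unitaries, independent of each other and of $T$. The transmission eigenvalues $T$ lie in $\Omega_N=\{1\ge T_1\ge\dots\ge T_N\ge0\}$. The conductance is $g=\sum_iT_i$, and we call

$$
\varrho=1/g-1/N\in[0,\infty]
$$

the resistance. We write $1^n$ for $n$ entries equal to one followed by zeros, $\Omega_N^+$ for the subset $T_N>0$, $\Delta$ for the Vandermonde determinant, and $\mu(f)$ for $\int f\,d\mu$.

Two independent isotropic scatterers in series form an isotropic scatterer with $t=t_2(1-r_1'r_2)^{-1}t_1$. The inverse exists almost surely, because the law of $r_2$ is invariant under a phase. The rank of $t$ is at most that of $t_1$ or $t_2$. If the eigenvalues of the two scatterers have laws $\mu$ and $\mu'$, we denote the resulting law by $\mu\circ\mu'$.

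By dominated convergence, $\circ$ is jointly weakly continuous. On the dense set $\Omega_N^+$, transfer matrices identify it with the convolution of $\mathrm U(N)\times\mathrm U(N)$-biinvariant measures on $\mathrm U(N,N)$ [1,21]. It is therefore commutative and associative on all of $\Omega_N$, with identity $\delta_{1^N}$.

We use three kinds of elements.

- A *defect* has the law $\delta_T$, with $T\ne0$ and $T\ne 1^N$. The defect $1^n$, $1\le n<N$, is a *ballistic constriction*.
- A *cavity* has a Haar distributed $S\in\mathrm U(2N)$. Its law $C_N$ has density proportional to $\Delta(T)^2$ [1].
- A *wire* of length $L$ and mean free path $l$ has the DMPK law $W^N_s$, with $s=L/(Nl)$. In the variables $x_i=2/T_i-1$, this is the law at time $s$ of the diffusion started at $1^N$ with generator $\Delta(x)^{-2}\sum_i\partial_i(x_i^2-1)\Delta(x)^2\partial_i$. It is the radial part of the heat kernel of the symmetric space [21].

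Let $P_\nu$ be the Legendre function, so that

$$
DP_\nu=u_\nu P_\nu,\qquad D=\frac d{dx}(x^2-1)\frac d{dx},\qquad u_\nu=\nu(\nu+1).
$$

By the Berezin–Karpelevich formula [22], the spherical functions on $\Omega_N^+$ are

$$
\Phi_{\nu_0,\dots,\nu_{N-1}}(T)=\mathrm{const}_N\,
\frac{\det[P_{\nu_j}(x_i)]}{\Delta(x)\,\Delta(u_{\nu_0},\dots,u_{\nu_{N-1}})}. \tag{2.2}
$$

They satisfy $\Phi(1^N)=1$ and $(\delta_T\circ\delta_{T'})(\Phi)=\Phi(T)\Phi(T')$. Moreover $\Phi_{0,1,\dots,N-1}=1$ and $W_s^N(\Phi)=\exp\big(s\sum_j(u_{\nu_j}-u_j)\big)$.

Unless stated otherwise, $\nu=-\frac12+i\tau$ with $\tau\ge0$. We recall the following facts [23]. On $[1,\infty)$ the function $P_\nu$ is real, $|P_\nu|\le P_{-1/2}\le1$, and $P_{-1/2}(x)=O(x^{-1/2}\ln x)$ at infinity. Mehler's formula is

$$
P_\nu(y)=\frac{\cosh\pi\tau}{\pi}\int_1^\infty\frac{P_\nu(z)}{y+z}\,dz,\qquad y>-1. \tag{2.3}
$$

For $f\in C_c^\infty(0,\infty)$, the Mehler–Fock transform $\hat f(\nu)=\int_0^\infty f(b)P_\nu(1+2b)\,db$ decays rapidly, and

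$$
f(b)=\int_0^\infty\hat f(\nu)\,P_\nu(1+2b)\,2\tau\tanh\pi\tau\,d\tau. \tag{2.4}
$$

### B. Characters independent of the channel number

Let $\Omega$ be the set of points $\omega=(g;T_1,T_2,\dots)$ with $1\ge T_1\ge T_2\ge\dots\ge0$ and $\sum_iT_i\le g<\infty$, with coordinatewise convergence. The excess $\gamma=g-\sum_iT_i$ is the conductance carried by infinitely many almost closed channels. The sets $\{g\le C\}$ are compact. We add one point $\infty$, where $g=\infty$, and obtain a compact metrizable space $\bar\Omega$. The $\Omega_N$ are increasing closed subsets of $\bar\Omega$, and their union is dense.

For $0\le a\le1$ and $b>0$ put

$$
Z_\omega(a,b)=e^{-\gamma(a+b)}\prod_i\frac{1-aT_i}{1+bT_i},\qquad Z_\infty=0.
$$

Elementary inequalities applied to each factor give

$$
(1-a)^ge^{-gb}\le Z_\omega(a,b)\le e^{-ga}(1+b)^{-g}. \tag{2.5}
$$

The function $\omega\mapsto Z_\omega(a,b)$ is continuous on $\bar\Omega$. At $\infty$ this follows from (2.5). On $\{g\le C\}$, one extracts the factor $e^{-g(a+b)}$, and the remaining product converges uniformly because $T_i\le C/i$.

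For an integer $m\ge0$ define

$$
[F]_{m,\nu}=\int_0^1da\int_0^\infty db\;P_m(1-2a)\,P_\nu(1+2b)\,F(a,b),
$$

$$
G_{m,\nu}(\omega)=\Big[\frac{Z_\omega}{a+b}\Big]_{m,\nu},\qquad
H_{m,\nu}(\omega)=\Big[\frac{1-Z_\omega}{a+b}\Big]_{m,\nu}.
$$

The integrals converge absolutely and are continuous on $\bar\Omega$. Equation (2.3) and the standard integral $\int_{-1}^1P_mP_\nu=2(-1)^m\sin\pi\nu/[\pi(u_\nu-u_m)]$ give

$$
G_{m,\nu}+H_{m,\nu}=\frac1{u_m-u_\nu}. \tag{2.6}
$$

An *index* $\kappa$ consists of $r\ge1$ integers $0\le m_1<\dots<m_r$ and $r$ distinct values $\nu_1,\dots,\nu_r$. We define

$$
X_\kappa(\omega)=\frac{\det[H_{m_i,\nu_j}(\omega)]}{\det[(u_{m_i}-u_{\nu_j})^{-1}]},\qquad
E_\kappa=\sum_{j=1}^r(u_{m_j}-u_{\nu_j})>0. \tag{2.7}
$$

The denominator is a nonzero Cauchy determinant. The function $X_\kappa$ is real and continuous, with $X_\kappa(\infty)=1$.

**Lemma 1.** *If $m_r\ge N$, then $X_\kappa=0$ on $\Omega_N$. If $m_r<N$, then*

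$$
a_N(\kappa):=X_\kappa(1^N)=\prod_{j=1}^r
\frac{\Gamma(N+1+\nu_j)\,\Gamma(N-\nu_j)}{\Gamma(N+1+m_j)\,\Gamma(N-m_j)}, \tag{2.8}
$$

*and $\Phi^N_\kappa=X_\kappa/a_N(\kappa)$ satisfies, for all laws $\mu,\mu'$ on $\Omega_N$,*

$$
(\mu\circ\mu')(\Phi_\kappa^N)=\mu(\Phi_\kappa^N)\,\mu'(\Phi_\kappa^N),\qquad
W_s^N(\Phi^N_\kappa)=e^{-sE_\kappa},\qquad C_N(\Phi_\kappa^N)=a_N(\kappa). \tag{2.9}
$$

*Moreover $|\Phi_\kappa^N|\le1$ on $\Omega_N$.*

*Proof.* Let $T$ have $n$ nonzero entries. We call the corresponding numbers $x_i=2/T_i-1$ its *nodes*. Let $I_Tf$ be the polynomial of degree less than $n$ which interpolates $f$ at the nodes, with derivatives at repeated nodes. The interpolant of $y\mapsto1/(y+z)$ is

$$
\frac1{y+z}\Big(1-\prod_{i\le n}\frac{x_i-y}{x_i+z}\Big).
$$

For $y=2a-1$ and $z=1+2b$, the product equals $Z_T(a,b)$. We interpolate under the integral in (2.3) and expand in Legendre polynomials. This gives $H_{m,\nu}(T)=0$ for $m\ge n$, and

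$$
I_TP_\nu=\frac{\cosh\pi\tau}{\pi}\sum_{m<n}(-1)^m(2m+1)\,H_{m,\nu}(T)\,P_m. \tag{2.10}
$$

For $T=1^N$, the interpolant is the Taylor polynomial at $1$. Its coefficients are polynomials of degree less than $N$ in $u_\nu$, and it equals $P_m$ when $\nu=m<N$. Hence

$$
I_{1^N}P_\nu=\sum_{m<N}P_m\prod_{0\le k<N,\;k\ne m}\frac{u_k-u_\nu}{u_k-u_m}. \tag{2.11}
$$

Since $u_k-u_\nu=(k-\nu)(k+1+\nu)$, comparison with (2.10) gives (2.8) for $r=1$. For general $r$, the Gamma functions factor out of the rows and columns of (2.7).

Now take (2.2) with the list $0,\dots,N-1$ in which each $m_j$ is replaced by $\nu_j$. In the determinant we may replace $P_{\nu_j}$ by $I_TP_{\nu_j}$. By (2.10), the determinant is then a constant times $\Delta(x)\det[H_{m_i,\nu_j}(T)]$. The normalization at $1^N$ shows that this spherical function is $\Phi^N_\kappa$. The first two formulas of (2.9) follow, the first extending from $\Omega_N^+$ to $\Omega_N$ by continuity. Every power of $\Phi_\kappa^N(T)$ is an average of the bounded function $\Phi_\kappa^N$, so $|\Phi_\kappa^N|\le1$.

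Finally, in the variables $x_i$ the density of $C_N$ is proportional to $\Delta(x)\det[(1+x_i)^{-k-1}]_{N\le k<2N}$. We apply Andréief's identity and the formula

$$
\int_1^\infty\frac{P_\nu(x)\,dx}{(1+x)^{k+1}}=\frac{\Gamma(k+1+\nu)\,\Gamma(k-\nu)}{2^k\,k!^2},\qquad -\tfrac12\le\operatorname{Re}\nu<k.
$$

The right side is $\Gamma(N+1+\nu)\Gamma(N-\nu)$ times a polynomial of degree $k-N$ in $u_\nu$. The average of (2.2) is therefore a constant times $\prod_j\Gamma(N+1+\nu_j)\Gamma(N-\nu_j)$. The constant is fixed by $\Phi_{0,\dots,N-1}=1$, which gives the last formula of (2.9). ∎

For $r=1$, the quantity (2.8) is the coefficient $a(N,m,k)$ of Ref. [4], with $k=2\tau$. That coefficient is thus the character of an ideal $N$-channel contact. Since $1^N\to\infty$ in $\bar\Omega$, we have $a_N(\kappa)\to1$.

### C. Large conductance and completeness

The next two lemmas are needed only from Section IV on.

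**Lemma 2.** *The function $f_\kappa=\max(g,1)(1-X_\kappa)$ extends continuously to $\bar\Omega$, with $f_\kappa(\infty)=E_\kappa$. Moreover*

$$
\lim_{N\to\infty}\ \sup_{T\in\Omega_N,\;T\ne1^N}
\Big|\frac{1-\Phi^N_\kappa(T)}{\min(\varrho,1)}-f_\kappa(T)\Big|=0. \tag{2.12}
$$

*Proof.* On $\Omega_N$ we have

$$
\partial H_{m,\nu}/\partial T_i=\big[Z^{(i)}(1+bT_i)^{-2}\big]_{m,\nu},
$$

where $Z^{(i)}$ omits the $i$-th factor. Replace $(a,b)$ by $(a/g,b/g)$. By (2.5), the integrand tends to $e^{-a-b}$ as $g\to\infty$. For $g\ge4$ it is dominated by $e^{-a/2}(1+b/4)^{-2}$. Hence $g^2\,\partial H_{m,\nu}/\partial T_i\to1$, uniformly in $N$, $T$ and $i$.

The matrix $[H_{m_i,\nu_j}]$ tends to the Cauchy matrix $C$ of (2.7). Let $\mathbf e$ be the vector of ones. Then $\operatorname{diag}(u_{m_i})\,C-C\operatorname{diag}(u_{\nu_j})=\mathbf e\mathbf e^{\mathsf T}$. Multiplying by $C^{-1}$ and taking the trace gives $\mathbf e^{\mathsf T}C^{-1}\mathbf e=E_\kappa$. Consequently $g^2\,\partial X_\kappa/\partial T_i\to E_\kappa$ uniformly.

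We integrate along the segment from $T$ to $1^N$, on which no $T_i$ decreases:

$$
a_N(\kappa)-X_\kappa(T)=(E_\kappa+o(1))\,(1/g-1/N)\qquad(g\to\infty), \tag{2.13}
$$

uniformly in $N\ge g$. Letting $N\to\infty$ and using density, we get $g(1-X_\kappa)\to E_\kappa$ on $\Omega$. The difference in (2.12) is uniformly small for large $g$, by (2.13). For bounded $g$ it tends to zero uniformly, because $a_N(\kappa)\to1$. ∎

**Lemma 3.** *A finite signed measure $\eta$ on $\bar\Omega$ with $\eta(f_\kappa)=0$ for all $\kappa$ is zero. Probability laws on $\bar\Omega$ are determined by the numbers $\mu(X_\kappa)$, and they converge weakly if and only if all these numbers converge.*

*Proof.* By (2.6), $\det[G_{m_i,\nu_j}]$ is a linear combination of $1$ and of functions $X_{\kappa'}$. It vanishes at $\infty$, so it is a combination of the $1-X_{\kappa'}$. By Lemma 2 each $G_{m,\nu}$ is $O(1/g)$. Put $\Pi=\max(g,1)\,\eta|_\Omega$. For $r\ge2$ the point $\infty$ does not contribute, and so

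$$
\int\det[G_{m_i,\nu_j}]\,d\Pi=0.
$$

By antisymmetry this holds for all choices of the $m_i$ and $\nu_j$.

Since $Z(a,b)$ is a function of $a$ times a function of $b$, the left side is the transform $[\,\cdot\,]$, in each of the $r$ pairs of variables, of

$$
\det\Big[\frac1{a_i+b_j}\Big]\int\prod_{i=1}^rZ_\omega(a_i,b_i)\,\Pi(d\omega). \tag{2.14}
$$

Fubini's theorem applies because $\int G_{0,-1/2}^{\,r}\,d|\Pi|<\infty$. By (2.4), the function (2.14) annihilates all products of polynomials in the $a_i$ and test functions of the $b_j$. It therefore vanishes almost everywhere. By (2.5) its second factor is continuous, so this factor vanishes for all $a_i\in(0,1)$, $b_i>0$ and $r\ge2$.

Thus the finite measure $Z(\frac12,1)^2\,\Pi$ annihilates the algebra generated by $1$ and the functions $Z(a,b)$. These functions separate the points of $\bar\Omega$, so the algebra is dense by the Stone–Weierstrass theorem. Since $Z(\frac12,1)>0$ on $\Omega$, we get $\Pi=0$. Then $E_\kappa>0$ gives $\eta(\{\infty\})=0$.

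If two laws $\mu,\mu'$ agree on all $X_\kappa$, we apply this result to $(\mu-\mu')|_\Omega/\max(g,1)$. The convergence criterion follows by compactness. ∎

## III. APPLICATION TO A LINE WITH HIDDEN DEFECTS

### A. Transform of the received signal

Consider finitely many wires, cavities and defects in series. Since $\circ$ is commutative and wire lengths add, the line has the law

$$
\Lambda=W_s^N\circ C_N^{\circ c}\circ\delta_{T^1}\circ\dots\circ\delta_{T^p},\qquad s\ge0,\quad c,p\in\{0,1,2,\dots\}. \tag{3.1}
$$

We feed the line through a single-mode antenna, which transmits one channel perfectly and reflects the others. This is the scatterer $1^1$. The *signal* is the transmitted power, that is, the conductance $g\in[0,1]$ of $\Lambda\circ\delta_{1^1}$.

**Theorem 1.** *Let $\beta=2$ and fix $N\ge1$. If two lines of the form (3.1) give the same law of the signal, then they have the same $s$, the same $c$, the same $p$, and the same defects $T^1,\dots,T^p$ up to order.*

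In particular, the joint law of the transmission eigenvalues determines the same data.

To compute the transform of the signal, write $u=u_\nu$ and introduce the quadrature rule

$$
\mathcal A_T(f)=\frac12\int_{-1}^1(I_Tf)(y)\,dy.
$$

By (2.10) and (2.11),

$$
X_{0,\nu}(T)=\frac{\pi u}{\sin\pi\nu}\,\mathcal A_T(P_\nu),\qquad
\mathcal A_{1^n}(P_\nu)=\ell_n(u):=\prod_{k=1}^{n-1}\Big(1-\frac u{u_k}\Big). \tag{3.2}
$$

Hence $\Phi^N_{0,\nu}(T)=\mathcal A_T(P_\nu)/\ell_N(u)$. For $T=(g,0,\dots,0)$ this equals $P_\nu(2/g-1)/\ell_N(u)$, with the convention $P_\nu(\infty)=0$. For the antenna it equals $1/\ell_N(u)$. Lemma 1 now gives

$$
\big\langle P_\nu(2/g-1)\big\rangle
=e^{su}\Big(\frac{\pi u}{\sin\pi\nu}\Big)^{c}\,\ell_N(u)^{c-p}\prod_{j=1}^p\mathcal A_{T^j}(P_\nu). \tag{3.3}
$$

We have to recover the factors from this product.

### B. Rigidity of a single factor

We first describe $\mathcal A_T$. Let $n_x$ be the multiplicity of the node $x$, and put $B(y)=\prod_x(y-x)^{n_x}$. Hermite's formula reads

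$$
I_Tf(y)=\sum_x\operatorname*{Res}_{z=x}\frac{B(y)f(z)}{B(z)(y-z)}.
$$

So $\mathcal A_T$ is a sum of *local parts*, one at each node. With $k=n_x-1$, the local part at $x$ is

$$
\sum_{j=0}^kw_jf^{(j)}(x)=\frac1{k!}\,(fh)^{(k)}(x),\qquad
h(z)=\frac{(z-x)^{n_x}}{2B(z)}\int_{-1}^1\frac{B(y)}{y-z}\,dy. \tag{3.4}
$$

For $x=1$ the derivatives are taken under the integral sign. All nodes are at least $1$, so $B$ has constant sign on $(-1,1)$. It follows that $w_k=h(x)/k!\ne0$.

For $x>1$, with the convention $w_{-1}=0$, we also get

$$
-\frac{w_{k-1}}{w_k}=-k\,\frac{h'(x)}{h(x)}
=k\Big(\theta+\sum_{x'\ne x}\frac{n_{x'}}{x-x'}\Big),\qquad
\frac1{x+1}<\theta<\frac1{x-1}. \tag{3.5}
$$

Here $\theta$ is the mean of $1/(x-y)$ for the positive weight $|B(y)|/(x-y)$ on $(-1,1)$.

**Lemma 4.** *Let $T$ and $T'$ be defects, and let $T$ have a node larger than $1$. Suppose that $q(u)\mathcal A_T(P_\nu)=q'(u)\mathcal A_{T'}(P_\nu)$ for all $\nu\in\mathbb C$, with nonzero polynomials $q$ and $q'$. Then $T=T'$.*

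*Proof.* Taking $\nu=0,1,2,\dots$ shows that $\mathcal A_T(q(D)f)=\mathcal A_{T'}(q'(D)f)$ for all polynomials $f$. The derivatives of a polynomial at finitely many points can be prescribed freely, so the two sides have the same local parts. We use

$$
(Df)^{(k)}=(x^2-1)f^{(k+2)}+2(k+1)x\,f^{(k+1)}+k(k+1)f^{(k)}. \tag{3.6}
$$

Composition with $D$ raises the order of a local part by exactly two at $x>1$, and by exactly one at $x=1$. Hence $T$ and $T'$ have the same set of nodes. With $d=\deg q'-\deg q$, their multiplicities satisfy $n_x-n'_x=2d$ at each node $x>1$, and $n_1-n_1'=d$ if $1$ is a node. If $d=0$ we are done. By symmetry it remains to exclude $d>0$.

To a local part of order $k$ at $x>1$ we attach the number

$$
\iota=\frac{k^2x}2-(x^2-1)\frac{w_{k-1}}{w_k}.
$$

By (3.6), composition with $D$ adds $2(k+1)x$ to both $k^2x/2$ and $(x^2-1)w_{k-1}/w_k$. It therefore preserves $\iota$. So does composition with $q(D)$, because the lower powers of $D$ do not affect the two highest coefficients. Thus $\iota(T)=\iota(T')$ at every node $x>1$.

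Take the largest node $x$, where the orders satisfy $k\ge k'+2$. The sum over $x'$ in (3.5) is nonnegative, and it is at least as large for $T$ as for $T'$. The bounds on $\theta$ then give

$$
\iota(T)-\iota(T')\ge\frac{(k^2-k'^2)x}2+k(x-1)-k'(x+1)
\ge(k+k')(x-1)+(k-k')x>0.
$$

This is a contradiction. ∎

### C. Proof of the unique factorization

The other ingredient is proved in the Appendix.

**Lemma 5.** *Let $\mathcal X\subset(1,\infty)$ be finite. No nonzero complex polynomial in $n$ and in the quantities $P_n(x),P_n'(x)$, $x\in\mathcal X$, vanishes for all large integers $n$.*

*Proof of Theorem 1.* Primes denote the data of the second line. The right sides of (3.3) agree for $\nu=-\frac12+i\tau$, and hence as meromorphic functions of $\nu$.

Each $\mathcal A_T(P_\nu)$ is entire of exponential type in $\nu$ and equals $1$ at $\nu=0$. Thus $e^{(s-s')\nu(\nu+1)}$ is a quotient of two nonzero entire functions of order at most one. It then has order at most one itself, and so $s=s'$.

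Let $\mathcal X$ be the set of nodes larger than $1$ which occur in either line. By Legendre's equation, each $P_\nu^{(j)}(x)$ with $x>1$ is a combination of $P_\nu(x)$ and $P'_\nu(x)$ with coefficients in $\mathbb C[u]$. Each $P_\nu^{(j)}(1)$ belongs to $\mathbb C[u]$. Therefore $\mathcal A_T(P_\nu)$ is the value at $U_x=P_\nu(x)$, $V_x=P'_\nu(x)$ of a polynomial

$$
F_T=\alpha_T(u)+\sum_{x\in\mathcal X}\big(\alpha_{T,x}(u)\,U_x+\tilde\alpha_{T,x}(u)\,V_x\big).
$$

For a ballistic constriction, $F_{1^n}=\ell_n(u)$. Every other defect has a node $x>1$. Its local part there is nonzero and cannot annihilate all Legendre polynomials. So $F_T$ has degree exactly one in the variables $U,V$. In all cases $F_T\ne0$.

Suppose that $c>c'$. The poles of $1/\sin\pi\nu$ then force $\prod_j\mathcal A_{T^j}(P_n)=0$ for all large integers $n$, which contradicts Lemma 5. By symmetry $c=c'$. A second application of Lemma 5 gives the identity

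$$
\prod_{j=1}^p\frac{F_{T^j}}{\ell_N}=\prod_{j=1}^{p'}\frac{F_{T'^j}}{\ell_N} \tag{3.7}
$$

in the unique factorization domain $\mathbb C(u)[U_x,V_x:x\in\mathcal X]$.

Polynomials of degree one are prime. The nonballistic factors on the two sides can therefore be paired, so that paired factors differ by a nonzero element of $\mathbb C(u)$. By Lemma 4, paired defects are equal, and we cancel them.

What remains on the left of (3.7) is $\prod_j\ell_{n_j}/\ell_N$, taken over the ballistic constrictions $1^{n_j}$. For $1\le k<N$, the order of its pole at $u=u_k$ is the number of $j$ with $n_j\le k$. These numbers determine the constrictions. ∎

### D. Orthogonal and symplectic cases

For $\beta=1$ and $4$, the transfer matrices belong to $\mathrm{Sp}(2N,\mathbb R)$ and $\mathrm{SO}^*(4N)$, and isotropy means biinvariance under a maximal compact subgroup $K$ [21]. The restricted roots form the system of type $\mathrm C$ and rank $N$. Their multiplicities $m_\alpha$ are $\beta$ for the short roots and $1$ for the long ones. A wire is the heat kernel at time $s$, in a fixed normalization.

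A defect without closed channels is the biinvariant probability on $Ke^hK$, with transmission eigenvalues $\cosh^{-2}h_i$ (Kramers pairs are counted once). We call it *regular* if these $N$ numbers are distinct and lie in $(0,1)$. Equivalently, $h$ lies in the open Weyl chamber.

**Theorem 2.** *Let $\beta=1$ or $4$, and fix $N$. If two lines, each made of a wire and finitely many regular defects, have the same joint law of the transmission eigenvalues, then they have the same $s$ and the same defects up to order.*

*Proof.* The spherical transform of a line is $e^{-s(|\lambda|^2+|\rho|^2)}\prod_j\varphi_\lambda(h^j)$, where $\rho$ is the half-sum of the positive roots with multiplicities. The spherical functions $\varphi_\lambda(h)$ have exponential type in $\lambda$. As above, $s$ is determined.

For $h$ and $\lambda$ in the open chamber, stationary phase gives [24]

$$
\varphi_{t\lambda}(h)=b(\lambda,h)\,t^{-d/2}\Big(\sum_w\epsilon(w)\,e^{it\lambda(wh)}+O(1/t)\Big),\qquad
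\epsilon(w)=\prod_{\alpha>0,\;\alpha(wh)<0}i^{\,m_\alpha}.
$$

Here $t\to+\infty$, $w$ runs over the Weyl group, $d=\sum_{\alpha>0}m_\alpha$, and $b(\lambda,h)\ne0$.

Choose $\lambda$ injective on the countable group generated by all the points $wh^j$ of both lines. A nonzero trigonometric sum does not tend to zero. Hence the two lines have equally many defects, and their products of trigonometric sums are proportional. Dividing by the leading terms, we obtain the formal identity

$$
\prod_jU_{h^j}=\prod_jU_{h'^j},\qquad
U_h=\sum_w\epsilon(w)\prod_{i=1}^Nz_i^{\,n_i(w)},\qquad h-wh=\sum_in_i(w)\,\alpha_i^\vee, \tag{3.8}
$$

where the $\alpha_i$ are the simple roots.

We now follow the argument of Ref. [14], with real exponents. For a reduced word $w=s_{i_1}\cdots s_{i_l}$,

$$
h-wh=\sum_k\alpha_{i_k}(h)\,s_{i_1}\cdots s_{i_{k-1}}\alpha_{i_k}^\vee,
$$

and every coroot in this sum is positive. Thus $n_i(w)=0$ if $s_i$ does not occur in $w$, and $n_i(w)\ge\alpha_i(h)$ if it does. Equality holds for all occurring $i$ exactly when $w$ is a product of distinct commuting simple reflections.

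It follows that every monomial of $\ln U_h$ which contains all the $z_i$ has exponents at least $\alpha_i(h)$. The coefficient of $\prod_iz_i^{\alpha_i(h)}$ is $\prod_i\epsilon(s_i)$ times the coefficient of $y_1\cdots y_N$ in $\ln J_N$. Here $J_N$ is the sum of $\prod_{i\in I}y_i$ over the sets $I\subset\{1,\dots,N\}$ with no two consecutive elements. The recursion $J_N=J_{N-1}+y_NJ_{N-2}$ shows that the latter coefficient is $(-1)^{N-1}$.

Cancel the common defects in (3.8). If any remain, choose among them an $h$ with the smallest $\sum_i\alpha_i(h)$. Its monomial occurs in the logarithm of exactly one side, which is impossible. ∎

## IV. LIMIT LAWS FOR THICK LINES

### A. Composition with infinitely many channels

We return to $\beta=2$. Convergence of laws always means weak convergence on $\bar\Omega$. This includes convergence of the law of the conductance in $[0,\infty]$.

Let $\mu_N\to\mu$ and $\mu_N'\to\mu'$, where $\mu_N$ and $\mu'_N$ are laws on $\Omega_N$. Every law on $\bar\Omega$ is such a limit. By Lemma 1,

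$$
(\mu_N\circ\mu_N')(X_\kappa)=\mu_N(X_\kappa)\,\mu'_N(X_\kappa)/a_N(\kappa)\qquad(N>m_r).
$$

By Lemma 3, $\mu_N\circ\mu'_N$ converges to a law $\mu\star\mu'$, which is characterized by

$$
(\mu\star\mu')(X_\kappa)=\mu(X_\kappa)\,\mu'(X_\kappa). \tag{4.1}
$$

The operation $\star$ is commutative, associative and jointly continuous, with identity $\delta_\infty$. For laws on $\Omega_N$, Lemma 1 gives $\mu\star\mu'=\mu\circ C_N\circ\mu'$. So $\star$ is composition through a chaotic cavity.

In the same way, $W_s^N$ converges to a law $W_s$ with $W_s(X_\kappa)=e^{-sE_\kappa}$. This is the *thick wire* of resistance $s$.

### B. Lévy–Khintchine formula

Let $N_n\to\infty$. The $n$-th line consists of finitely many independent isotropic scatterers, with arbitrary laws $\mu_{n,j}$ on $\Omega_{N_n}$. Put

$$
\Lambda_n=\mu_{n,1}\circ\dots\circ\mu_{n,k_n},\qquad
\eta_n=\sum_j\min(\varrho,1)\,\mu_{n,j}.
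$$

The finite measure $\eta_n$ on $\bar\Omega$ records which scatterers carry the resistance.

**Theorem 3.** *Assume that $\max_j\mu_{n,j}(\varrho>\varepsilon)\to0$ for every $\varepsilon>0$. Then $\Lambda_n$ converges if and only if one of the following holds.*

*(i) The measures $\eta_n$ converge weakly to a finite measure $\eta$ on $\bar\Omega$. In this case the limit $\Lambda_\eta$ is given by*

$$
\Lambda_\eta(X_\kappa)=\exp\Big(-sE_\kappa-\int_\Omega(1-X_\kappa)\,d\Pi\Big),\qquad
s=\eta(\{\infty\}),\quad\Pi=\max(g,1)\,\eta|_\Omega. \tag{4.2}
$$

*(ii) The mass $\eta_n(\bar\Omega)$ tends to infinity. In this case the limit is the insulator $\delta_0$.*

*Every finite measure $\eta$ occurs in (i), and $\Lambda_\eta$ determines $s$ and $\Pi$.*

*Proof.* Fix $\kappa$, and put $e_{n,j}=1-\mu_{n,j}(\Phi^{N_n}_\kappa)\ge0$. By Lemma 2, $e_{n,j}$ is at most a constant times $\mu_{n,j}(\min(\varrho,1))$. Hence $\max_je_{n,j}\to0$. Lemmas 1 and 2 give

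$$
\Lambda_n(X_\kappa)=a_{N_n}(\kappa)\prod_j(1-e_{n,j})
=(1+o(1))\exp\Big(-\int(f_\kappa+o(1))\,d\eta_n\Big), \tag{4.3}
$$

with a uniform error inside the integral.

In case (i) the right side tends to $e^{-\eta(f_\kappa)}$, which is (4.2). Lemma 3 gives the convergence of $\Lambda_n$. It also shows that $\Lambda_\eta$ determines $\eta$.

For case (ii), take $\kappa_0=(0;-\frac12)$. Then $X_{\kappa_0}=\frac14H_{0,-1/2}$ is positive except at $\omega=0$, and $1-X_{\kappa_0}=\frac14G_{0,-1/2}$ is positive on $\Omega$. Hence $f_{\kappa_0}$ is positive on the compact space $\bar\Omega$, and so bounded away from zero. By (4.3), $\Lambda_n(X_{\kappa_0})\to0$, which forces $\Lambda_n\to\delta_0$.

Conversely, suppose that $\Lambda_n$ converges. Every subsequence of $\eta_n$ has a further subsequence satisfying (i) or (ii). The laws $\Lambda_\eta$ are distinct from each other. They are also distinct from $\delta_0$, since $\Lambda_\eta(X_{\kappa_0})>0$. So all these subsequences have the same behavior, and the whole sequence satisfies (i) or (ii).

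Finally, given $\eta$, choose finitely supported measures $\eta^{(N)}\to\eta$ on $\Omega_N\setminus\{1^N\}$. Take $k_N$ identically distributed scatterers whose law is $\eta^{(N)}/(k_N\min(\varrho,1))$ away from $1^N$, with the remaining mass at $1^N$. If $k_N$ grows fast enough, these are probability laws and the hypothesis holds. The associated measure is $\eta^{(N)}$. ∎

By (4.1), the law (4.2) describes a thick wire in series, through cavities, with a Poisson collection of scatterers of intensity $\Pi$. The limit is a homogeneous wire exactly when $\Pi=0$.

### C. Convergence to a homogeneous wire

For fixed defects, we can show that the smallness hypothesis of Theorem 3 is itself necessary for convergence to a wire. We use Graczyk's version of Cramér's theorem [25]. It states that, on an irreducible symmetric space $G/K$ of noncompact type, two $K$-biinvariant probability measures whose convolution is a heat kernel are both heat kernels, time zero being allowed.

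**Theorem 4.** *Let $0<s<\infty$.*

*(i) If $\mu\star\mu'=W_s$, then $\mu=W_{s_1}$ and $\mu'=W_{s-s_1}$ for some $s_1\in[0,s]$.*

*(ii) Let $N_n\to\infty$, and let the $n$-th line consist of finitely many defects, with resistances $\varrho_{n,j}$. Its law converges to $W_s$ if and only if $\max_j\varrho_{n,j}\to0$ and $\sum_j\varrho_{n,j}\to s$.*

*Proof.* (i) Put $\mu_N=\mu\star\delta_{1^N}$ and $\mu_N'=\mu'\star\delta_{1^N}$. Composition does not increase the rank, and $\Omega_N$ is closed, so these laws are carried by $\Omega_N$. For $m_r<N$ we have $\mu_N(\Phi^N_\kappa)=\mu(X_\kappa)$, and likewise for $\mu'$. Lemmas 1 and 3 then give $\mu_N\circ\mu'_N=W_s^N$.

The law $W_s^N$ is carried by $\Omega_N^+$, and hence so are $\mu_N$ and $\mu_N'$. Graczyk's theorem gives $\mu_N=W^N_{s_N}$. Thus $\mu(X_\kappa)=e^{-s_NE_\kappa}$ whenever $m_r<N$. The choice $\kappa=\kappa_0$ shows that $s_N$ does not depend on $N$, which proves (i).

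(ii) The two conditions give $\eta_n\to s\delta_\infty$, so they are sufficient by Theorem 3. For necessity it is enough to prove that $\max_j\varrho_{n,j}\to0$, since Theorem 3 then gives the sum.

Suppose that this fails. Along a subsequence, one defect converges to a point $\omega\in\Omega$, and the law of the rest of the line converges as well. By (i), $\delta_\omega=W_{s_1}$. Here $s_1>0$, because $\omega\ne\infty$. Consequently the function

$$
\phi(b)=\int_0^1\frac{1-Z_\omega(a,b)}{a+b}\,da
$$

has the Mehler–Fock transform $H_{0,\nu}(\omega)=-e^{s_1u_\nu}/u_\nu$. Testing against (2.4) and then using (2.3), we find for $b>0$

$$
\phi(b)=\int_0^\infty\frac{w(b')\,db'}{1+b+b'},\qquad
w(b')=\frac2\pi\int_0^\infty\frac{e^{s_1u_\nu}}{-u_\nu}\,P_\nu(1+2b')\,\tau\sinh\pi\tau\,d\tau.
$$

The function $w$ is continuous, is bounded by a multiple of $P_{-1/2}(1+2b')$, and has $w(0)>0$. So the analytic continuation of $\phi$ has a nonzero jump across an interval to the left of $b=-1$.

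On the other hand, $Z_\omega(a,b)=f(a)/f(-b)$ with the entire function $f(a)=e^{-\gamma a}\prod_i(1-aT_i)$. This shows that $\phi$ is meromorphic in the whole plane, a contradiction. ∎

## V. CONSTRICTIONS VERSUS DISORDERED WIRES

We can now compare exactly the two causes of a weak signal considered in Ref. [4]. In (3.3), a wire and a constriction $1^n$ contribute respectively

$$
e^{su}\qquad\text{and}\qquad\prod_{k=n}^{N-1}\Big(1-\frac{u}{k(k+1)}\Big)^{-1}. \tag{5.1}
$$

The two expressions agree to first order in $u$ when $s=1/n-1/N$, that is, when the resistances agree. They differ at second order.

Equation (5.1) also shows why the length must be deterministic in Theorem 1. The second expression is the average of $e^{su}$ for $s=\sum_{k=n}^{N-1}\mathcal E_k/[k(k+1)]$, where the $\mathcal E_k$ are independent standard exponential variables. To a single-mode antenna, a constriction looks exactly like a wire of this random length.

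The characters also give the mean conductance of any law $\mu$ on $\Omega_N$. The function $(1-Z_T)/(a+b)$ is a polynomial of degree less than $N$ in $a$. It is bounded by $N$ and equals $g$ at the origin. By Lemma 1, its averaged transform decays exponentially in $\tau$. Inverting at $a=b=0$ gives

$$
\langle g\rangle=\sum_{m=0}^{N-1}(2m+1)\int_0^\infty
\frac{2\tau\tanh\pi\tau}{(m+\frac12)^2+\tau^2}\;\mu(X_{m,\nu})\,d\tau. \tag{5.2}
$$

For the line (3.1),

$$
\Lambda(X_{m,\nu})=e^{-s(u_m-u_\nu)}\,a_N(m,\nu)^{1+c-p}\prod_jX_{m,\nu}(T^j).
$$

The case $c=p=0$ is the wire formula of Ref. [4]; see Ref. [10] for related $\sigma$-model formulas. For two cavities joined by a constriction $1^n$, the character is $a_N^2a_n$ for $m<n$ and zero otherwise. This exact result can replace the heuristic identification of the Brownian motion time which was used for that system in Ref. [4].

## VI. SUMMARY

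For isotropic scatterers in the unitary class, a finite line of wires, cavities and defects keeps all information about its elements except their order, and a single-mode antenna is enough to read it. Information is lost only in a limit. Scatterers whose individual resistances tend to zero merge into one number $s$, while rare strong scatterers survive in the Lévy measure $\Pi$. The limit law determines both.

Several questions remain open. Theorem 1 is a uniqueness statement and gives no bound on the number of measurements needed. It does not cover infinitely many fixed defects, or defects with infinitely many channels. For $\beta=1,4$ we have treated only regular defects, using the full joint law, and we have not proved the analogues of Theorems 1, 3 and 4.

## APPENDIX: ALGEBRAIC INDEPENDENCE OF THE LEGENDRE SEQUENCES

We prove Lemma 5. For $x=\cosh\xi$ with $\xi>0$, the recurrence

$$
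(n+1)y_{n+1}=(2n+1)x\,y_n-n\,y_{n-1} \tag{A1}
$$

has the solutions $P_n(x)\sim Ce^{n\xi}n^{-1/2}$ and $Q_n(x)\sim C'e^{-n\xi}n^{-1/2}$, where $Q_n$ is the Legendre function of the second kind and $C,C'>0$ [23]. Every nonzero solution is therefore asymptotic to a nonzero multiple of $e^{\pm n\xi}n^{-1/2}$. The lower sign occurs only for the multiples of $Q_n$. The fundamental matrix

$$
Y_x(n)=\begin{pmatrix}P_n(x)&Q_n(x)\\ nP_{n-1}(x)&nQ_{n-1}(x)\end{pmatrix}
$$

has determinant one. Since $nP_{n-1}=nxP_n-(x^2-1)P'_n$, it is enough to prove that the entries of the first columns of the $Y_x$, $x\in\mathcal X$, are algebraically independent over $\mathbb C(n)$.

We identify sequences which agree for large $n$. Let $R$ be the $\mathbb C(n)$-algebra generated by the entries of all the $Y_x$. We use the following facts from difference Galois theory [26, Chap. 1 and Prop. 4.1].

- The ring $R$ is a Picard–Vessiot ring for the direct sum of the recurrences (A1).
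- Its $\mathbb C(n)$-automorphisms commuting with the shift form an algebraic group $\mathcal G\subset\prod_x\mathrm{SL}_2(\mathbb C)$, which acts by $Y_x\mapsto Y_xg_x$.
- The elements of the total quotient ring of $R$ fixed by $\mathcal G$ are exactly those of $\mathbb C(n)$.

We show that $\mathcal G$ is the whole product.

**Step 1: no nonzero solution of (A1) has a rational ratio $\rho(n)=y_n/y_{n-1}$.** Such a ratio would satisfy

$$
(n+1)\rho(n+1)=(2n+1)x-n/\rho(n)
$$

identically. For $n_0\in\mathbb C\setminus\mathbb Z$, this equation shows that $\rho$ has a zero at $n_0$ if and only if it has a pole of the same order at $n_0+1$. Hence the sum $\alpha$ of the poles of $\rho$ minus the sum of its zeros is an integer. At infinity, $\rho(n)=e^{\pm\xi}(1+\alpha/n+O(n^{-2}))$. This gives $y_n\sim\mathrm{const}\cdot e^{\pm n\xi}n^\alpha$, so that $\alpha=-\frac12$, a contradiction.

**Step 2: $\mathcal G$ projects onto each factor.** A proper algebraic subgroup of $\mathrm{SL}_2(\mathbb C)$ has a finite orbit on the projective line. Indeed, either it is finite, or its identity component is solvable and fixes exactly one or two lines.

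If a projection were proper, $\mathcal G$ would thus permute transitively $d$ distinct lines of solutions, spanned by $y^1,\dots,y^d$. These sequences are eventually nonzero, so their ratios $\rho^j$ belong to the total quotient ring. The case $d=1$ is excluded by Step 1.

For $d\ge2$, the product $\prod_{i<j}(\rho^i-\rho^j)^2$ is invariant, hence rational. Its factors are bounded, and

$$
\rho^i(n)-\rho^j(n)=\frac{c_{ij}}{n\,y^i_{n-1}y^j_{n-1}},\qquad c_{ij}\ne0.
$$

If two of the solutions were growing, the product would be nonzero and exponentially small, which is impossible for a rational function. So $d=2$, with one growing and one decaying solution.

Put $z=y^1y^2$. An element of $\mathrm{SL}_2$ which preserves both lines fixes $z$, and one which exchanges them sends $z$ to $-z$. Hence $z^2$ and $z_{n+1}/z_n$ are rational. Since $z^2(n+1)/z^2(n)$ is a square, the order of $z^2$ has constant parity along each coset of $\mathbb Z$. All these orders are therefore even, and $z_n$ is a rational function up to a sign. The sign is eventually constant, because $z_{n+1}/z_n\to1$. Thus $z$ is rational and invariant, and no element exchanges the two lines. This contradicts transitivity.

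**Step 3: $\mathcal G=\prod_x\mathrm{SL}_2(\mathbb C)$.** We use the Goursat–Kolchin–Ribet argument [27]. A subalgebra of a sum of at least two copies of $\mathfrak{sl}_2$ which projects onto every pair of summands is the whole sum. So if $\mathcal G$ were proper, its Lie algebra would project, for some pair $x\ne x'$, onto the graph of an automorphism of $\mathfrak{sl}_2$.

This automorphism is inner, and $\mathcal G$ normalizes its graph. After a constant change of basis in $Y_{x'}$, we get $g_{x'}=\pm g_x$ for all $g\in\mathcal G$. The squares of the entries of $M=Y_{x'}Y_x^{-1}$ and of $M^{-1}$ are then invariant, hence rational. So $Y_x$ and $Y_{x'}$ have the same exponential growth rate. These rates are $\xi$ and $\xi'\ne\xi$, a contradiction.

**Step 4: conclusion.** Suppose that a polynomial $F$ over $\mathbb C(n)$ vanishes on the first columns of the $Y_x$. Applying $\mathcal G$, we find that $F\big((Y_xc_x)_{x\in\mathcal X}\big)=0$ in $R$ for all nonzero vectors $c_x\in\mathbb C^2$. This expression is a polynomial in the $c_x$ with coefficients in $R$, so its coefficients vanish. For every large $n$ it therefore vanishes identically in the $c_x$. The matrices $Y_x(n)$ are invertible, and hence $F=0$. ∎
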